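# Hiding the plant from learning-based attacks: Exploration, Dimension, and Control Cost thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a controller that knows its plant can prevent an eavesdropping attacker from ever learning it. The plant is $X_{k+1}=AX_k+U_k+W_k$, with isotropic Gaussian noise of known variance. The attacker sees every state and every input, but does not know the control policy. For scalar plants the answer is known to be negative.

In dimension two, we give an explicit estimator that is strongly consistent whenever the smallest eigenvalue of the Gram matrix diverges, with no condition on the largest one. We deduce that a controller with expected quadratic cost $O(E_k)$ at time $k$ can hide the plant if and only if $\sum_k(\inf_{j\ge k}E_j^{1/j})^{-1}<\infty$, which is the Denjoy–Carleman condition. For planar plants of norm at most one and a large enough average cost $P$ over $L$ steps, the minimax error is $\min\{1,P^{1/(2L)}/\sqrt L\}$. This holds up to constants when $P^{1/L}\ge\log L$, and up to a factor of order $\sqrt{\log L}$ otherwise. Finally, in dimension three or more, every exponential growth rate of the cost allows the controller to keep the estimation error bounded away from zero forever, with probability close to one half, although the smallest eigenvalue grows linearly.

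**Keywords:** Man in the middle attack, System identification, Strong consistency, Denjoy–Carleman condition

## 1. Introduction

An attacker who hijacks a cyber-physical system must send believable sensor readings to the controller, and for this it needs a model of the plant. In the learning-based attacks of Rangi, Khojasteh and Franceschetti (2020), the model is acquired in an exploration phase, during which the attacker listens to the states and the inputs. The error left at the end of this phase determines how quickly the controller can expose the attacker.

Their bounds on the exploration time assume a *convergent* learning algorithm, whose error probability decays at least polynomially in the number of observations. They point to two such algorithms. For scalar plants, least squares (LS) is convergent under every control policy. For vector plants, LS is convergent under marginally stable linear feedback. Their controller, however, knows the plant exactly, opposes the attacker, and may spend energy to do so. This raises the following question: *can the controller of a vector plant keep it unlearnable, and at what control cost?*

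At first sight it cannot. The attacker sees everything, the disturbance excites every direction at every step, and a larger state seems only to improve the signal-to-noise ratio. We show that the answer depends on the dimension $M$.

Our results assume full state observation, an identity input matrix, and isotropic Gaussian noise of known variance. First, for $M=2$ we construct an estimator that converges under every controller, on the event that the smallest eigenvalue of the Gram matrix diverges. Second, we characterize exactly the cost sequences that allow a planar plant to be hidden. A cost of $(k\log k)^k$ at time $k$ is not enough, while $(k\log^{2}k)^k$ is. We then bound the minimax error in the plane after a finite exploration phase. Finally, we show that for $M\ge3$ a cost of $O(r^k)$ is enough, for every $r>1$. It follows that a learning algorithm that is convergent under all controllers exists only for $M=1$.

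The hiding controllers let the state grow without bound. They mark the limits of what an attacker can guarantee, and we do not propose them as practical defenses. The proofs are given in the appendices.

## 2. Related Work

Khojasteh et al. (2018) introduced learning-based attacks and proposed a privacy-enhancing control signal to slow the attacker down. Ziemann and Sandberg (2020) designed such signals by penalizing Fisher information. Recent work treats attack detection in reinforcement learning (Rani and Franceschetti, 2026) and the poisoning of an attacker's identification data (Fernandes et al., 2026). Here the data are genuine, and we seek the cost at which no estimator can succeed.

The closest earlier result is that of Lai and Wei (1982). Let $G_L$ be the Gram matrix of adaptively chosen regressors. They proved that LS is strongly consistent if

$$\lambda_{\min}(G_L)\to\infty\quad\text{and}\quad\log\lambda_{\max}(G_L)=o(\lambda_{\min}(G_L)),\tag{1}$$

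and that the second condition cannot be dropped for LS. Bayesian arguments remove it for almost every parameter, if the controller does not depend on that parameter (Sternby, 1977; Kumar, 1990). They do not cover a controller that knows the plant. The debiased estimators of Khamaru et al. (2021) are analyzed under (1). We show that, for our plants, the second condition is unnecessary when $M=2$. When $M\ge3$, no estimator allows its $o(1)$ ratio to be replaced by a positive constant.

The finite-time bound of Simchowitz et al. (2018, Theorem 2.4) gives an LS error of order $\sqrt{M\log P/L}$ at average cost $P$, provided that $L$ is at least of order $M\log P$. Hence LS is consistent at subexponential cost. Later analyses treat nonlinear policies with bounded or subexponentially growing trajectories (Li et al., 2023; Siriya et al., 2024), and sharpen the bounds for linear systems (Zhou and Tu, 2026). The bound above stops decaying at exponential cost, whereas our planar bound tends to zero whenever $P^{1/L}=o(L)$.

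For uncontrolled plants with a repeated explosive root, LS can be inconsistent (Nielsen, 2008; Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). Phillips and Magdalinos give a consistent instrumental variable procedure for that setting. From this literature we borrow the representation of the non-explosive component as a sum of future innovations. We also use Gaussian integration by parts (Stein, 1981), and the idea of stopping when the observed information reaches a fixed level (Lai and Siegmund, 1983).

## 3. Problem Setup

We normalize the known noise variance to one, and consider

$$X_{k+1}=AX_k+U_k+W_k,\qquad X_0=0,\qquad W_k\sim\mathcal N(0,I_M),\qquad k\ge0 .$$

A *controller* is any causal, possibly randomized, policy. It may depend on $A$. Formally, there is a filtration $(\mathcal F_k)$ such that $X_k$ and $U_k$ are $\mathcal F_k$-measurable and $W_k$ is independent of $\mathcal F_k$. Any such process is implemented by drawing $U_k$ from its conditional law given the observed past. The *control cost* at time $k$ is

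$$J_k=\mathbb E\big[|X_k|^2+|U_k|^2\big].$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

## 4. Learning against an Informed Controller

In an exploration phase of duration $L$, the attacker records $X_1,\dots,X_{L+1}$ and $U_0,\dots,U_L$. We allow $L=\infty$. An *estimator* is a measurable function of this record. In particular, the attacker can compute

$$Z_k=X_{k+1}-U_k=AX_k+W_k,\qquad G_L=\sum_{k=1}^LX_kX_k^\top .$$

Suppose that it then impersonates the plant with a frozen estimate $\hat A$, as in Rangi et al. (2020). Given $\hat A$, every fictitious reading after the first adds at least $\|\hat A-A\|_F^2/2$ to the Kullback–Leibler divergence from legitimate operation. We therefore measure the success of the exploration by the estimation error.

**Example 1.** Let $M=2$, $A=\rho I$ with $\rho>1$, and $U_k=0$. In this case LS is inconsistent. The combination $X_{k+1}-\rho X_k=W_k$ cancels the explosion, and

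$$Z_{k+1}-\rho Z_k=A(X_{k+1}-\rho X_k)+W_{k+1}-\rho W_k .$$

The new regressor is correlated with the new noise, but the resulting bias is computable because the noise variance is known. Under an arbitrary controller there is no fixed $\rho$, so the combination must be chosen from the data. The bias remains computable if the weights depend only on $X_k$ and $X_{k+1}$, since the controller commits to $U_k$ before $W_k$ is drawn.

### 4.1 Performance Measures

**Definition 1.** A family of controllers, one for each $A$, *hides the plant at level $(\eta,p)$* if there is a prior on $A$ under which every estimator with $L=\infty$ satisfies $\mathbb P(\|\hat A-A\|>\eta)\ge p$.

If $\eta,p>0$, dominated convergence shows that no sequence of estimators is consistent for all members of such a family.

**Definition 2.** The *minimax error* $\mathcal R(L,P)$ is the infimum of the numbers $\eta$ with the following property. Some estimator based on $L$ steps satisfies $\mathbb P(\|\hat A-A\|>\eta)\le1/4$ for every $A$ with $\|A\|\le1$ and every controller with $\frac1L\sum_{k=0}^LJ_k\le P$.

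### 4.2 Main results

We begin with the planar estimator. For $x,y\in\mathbb R^2$, put

$$d=x_1y_2-x_2y_1,\qquad Q=1+|x|^2+|y|^2+d^2,\qquad\omega=\frac{d^2}{Q},\qquad\kappa=\frac{|x|^2+d^2}{Q},$$

$$g=\frac dQ\begin{pmatrix}y_2\\-y_1\end{pmatrix},\qquad\tilde g=\frac dQ\begin{pmatrix}-x_2\\x_1\end{pmatrix},\qquad\Lambda_{ij}=\frac{\partial g_j}{\partial y_i}.$$

A subscript $k$ denotes evaluation at $(x,y)=(X_k,X_{k+1})$. For $L\ge2$, define

$$\hat A_L=\frac1{\Omega_L}\sum_{k=1}^{L-1}\big(Z_kg_k^\top+Z_{k+1}\tilde g_k^\top-\Lambda_k\big),\qquad\Omega_L=\sum_{k=1}^{L-1}\omega_k .\tag{2}$$

This estimator has no tuning parameter and uses no information about the controller. The next proposition collects the properties on which our upper bounds rest.

**Proposition 1.** *Let $M=2$. For every $A$, every controller and every $k\ge1$, the following hold.*

*(a) The $k$-th summand in (2) equals $\omega_kA+N_k+\tilde N_k$, where $N_k$ is $\mathcal F_{k+1}$-measurable, $\tilde N_k$ is $\mathcal F_{k+2}$-measurable, and*

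$$\mathbb E[N_k|\mathcal F_k]=0,\qquad\mathbb E[\|N_k\|_F^2|\mathcal F_k]\le25\,\mathbb E[\kappa_k|\mathcal F_k],$$

$$\mathbb E[\tilde N_k|\mathcal F_{k+1}]=0,\qquad\mathbb E[\|\tilde N_k\|_F^2|\mathcal F_{k+1}]\le2\kappa_k .$$

*(b) We have $0\le\omega_k\le\kappa_k<1$ and $\mathbb E[\kappa_k|\mathcal F_k]\le9\,\mathbb E[\omega_k|\mathcal F_k]$.*

*(c) For every unit vector $v$, the numbers $\xi_j=v^\top X_j$ satisfy $\xi_k^2\le\kappa_k(2+\xi_k^2+\xi_{k+1}^2)$.*

Our first theorem shows that, in the plane, only the first half of (1) is needed.

**Theorem 1.** *Let $M=2$. For every $A$ and every controller, the following hold almost surely.*

*(a) $\Omega_L\to\infty$ if and only if $\lambda_{\min}(G_L)\to\infty$.*

*(b) If $\lambda_{\min}(G_L)\to\infty$, then $\|\hat A_L-A\|=O(\Omega_L^{-1/2}\log\Omega_L)$. In particular, $\hat A_L\to A$.*

*(c) If $\lambda_{\min}(G_L)$ is bounded, then $\sum_{k\ge1}|X_k|^2/|X_{k+1}|^2<\infty$.*

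By part (c), a controller can defeat (2) only by making the state grow faster than every exponential. To show that such growth can defeat all estimators, we use the *masked controller*

$$U_k=(\rho_kI-A)X_k+\Gamma_k,\tag{3}$$

where the gains $\rho_k$ are deterministic and the $\Gamma_k$ are independent $\mathcal N(0,I)$ vectors. For $\rho_k=0$, this has the form of the noisy policies simulated by Rangi et al. (2020).

**Proposition 2.** *Let $M=2$, let the entries of $A$ be i.i.d. $\mathcal N(0,\gamma^2)$, and use the controller (3). For $L\le\infty$, every estimator based on $L$ steps satisfies*

$$\mathbb P(\|\hat A-A\|\le\eta)\le\eta\big(\gamma^{-2}+2\,\mathbb E\lambda_{\min}(G_L)\big)^{1/2}\qquad\text{for all }\eta>0,$$

*where $\lambda_{\min}(G_\infty)$ denotes the monotone limit. If all $\rho_k\ge2$, then for every fixed $A$,*

$$\mathbb E\lambda_{\min}(G_L)\le6\sum_{k=1}^L\rho_k^{-2},\qquad J_k\le9(1+\|A\|)^2\prod_{j=1}^k\rho_j^2 .$$

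Together, the last two results give the exact cost of hiding a planar plant.

**Theorem 2.** *Let $M=2$, let $E_k\ge1$ be any sequence, and put $b_k=\inf_{j\ge k}E_j^{1/j}$ for $k\ge1$.*

*(a) If $\sum_k1/b_k=\infty$, then $\hat A_L\to A$ almost surely, for every $A$ and every controller with $J_k=O(E_k)$.*

*(b) If $\sum_k1/b_k<\infty$, then for all $\eta>0$ and $0<\delta<1$ there is a family of controllers, each with $J_k=O(E_k)$, that hides the plant at level $(\eta,1-\delta)$.*

The same series decides quasi-analyticity in the Denjoy–Carleman theorem (Hörmander, 1983, Theorem 1.3.8). We use only Carleman's inequality from that theory.

We next consider an exploration phase of finite duration. The controller may now tune its policy to $L$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $M=2$, $L\ge4$, $P\ge20$ and $q=P^{1/L}$,*

$$c\min\left\{1,\sqrt{\frac qL}\right\}\le\mathcal R(L,P)\le C\min\left\{1,\sqrt{\frac{q+\log L}{L}}\right\}.$$

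Thus the minimax error tends to zero along a sequence of budgets if and only if $P^{1/L}=o(L)$. The two bounds match up to constants when $q\ge\log L$. For smaller $q$ they differ by a factor of order at most $\sqrt{\log L}$, and we have not closed this gap.

The last theorem shows that Theorems 1(b) and 2(a) fail in every higher dimension.

**Theorem 4.** *Let $M\ge3$, $1<r\le2$ and $0<\delta<1/2$. There is a family of controllers that hides the plant at level*

$$\left(\frac{r-1}{16},\ \frac12-\delta\right),$$

*with a prior supported on $\{\|A\|\le1\}$. For every $A$ in this support, $J_k=O(r^k)$ and, almost surely,*

$$\liminf_{L\to\infty}\frac{\lambda_{\min}(G_L)}L\ge1,\qquad\limsup_{L\to\infty}\frac{\log\lambda_{\max}(G_L)}{\lambda_{\min}(G_L)}\le\log r .$$

The construction makes a random two-dimensional subspace explode, and hides how $A$ acts on its orthogonal complement. Informally, two exploding directions can be cancelled only by combining three consecutive states. The weights would then depend on $X_{k+2}$, which depends on $W_k$ through a policy that the attacker does not know. In the plane, two exploding directions leave no complement in which to hide.

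## 5. Examples

We illustrate the theorems with three analytic examples.

First, let $M=2$ and $U_k=-\bar KX_k$, with arbitrary matrices $A$ and $\bar K$. The cost grows at most exponentially, so Theorem 2(a) gives $\hat A_L\to A$. This includes the plant of Example 1.

Next, let $M=2$ and use (3) with $\rho_k^2=4(k+3)\log^a(k+3)$, where $a\ge0$. If $a\le1$, Proposition 2 bounds the cost by a sequence with $b_k=O(k\log^ak)$, and the attacker recovers $A$ almost surely. If $a>1$, then $\sum_k\rho_k^{-2}<\infty$. Under a Gaussian prior, no estimator then comes within $\eta$ of $A$ with probability more than $O(\eta)$, even from the whole trajectory.

Finally, let $M=3$ and $r=1.01$. After a large initial input, the cost of the controllers in Theorem 4 grows by about one percent per step. The attacker's error stays above $6\times10^{-4}$ with probability almost one half, however long it listens.

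## 6. Conclusions and Future Directions

For fully observed linear plants with known isotropic Gaussian noise, we have found three different answers to whether an informed controller can hide its plant. A scalar plant cannot be hidden (Rantzer, 2018). A planar plant can be hidden exactly when the cost satisfies the Denjoy–Carleman convergence condition. In higher dimensions every exponential rate suffices, while subexponential cost is known not to.

It remains open whether the term $\log L$ in Theorem 3 is needed. It would also be interesting to know whether Theorem 2 extends to higher dimensions when only one direction may explode. Our bias correction uses the Gaussian law and its variance, so other noise models call for different ideas.

## Appendix A. Proof of Proposition 1

(a) Direct multiplication gives $xg^\top+y\tilde g^\top=\omega I$. The decomposition therefore holds with

$$N_k=W_kg_k^\top-\Lambda_k,\qquad\tilde N_k=W_{k+1}\tilde g_k^\top .$$

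Since $|x|^2,|y|^2\le Q$, we have $|g|^2,|\tilde g|^2\le\omega$. The claims about $\tilde N_k$ follow, because $\tilde g_k$ is $\mathcal F_{k+1}$-measurable.

We have $|\nabla_yd|=|x|$, $|d|\le|x||y|$ and $\nabla_yQ=2y+2d\,\nabla_yd$. The product rule gives

$$\|\Lambda\|_F\le\frac{|x||y|}Q\left(1+\sqrt2+\frac{2(|y|^2+d^2)}Q\right)\le\frac{5|x|}{\sqrt Q}.$$

Given $\mathcal F_k$, the state $X_k$ is fixed and $X_{k+1}$ is a fixed vector plus $W_k$. For a standard normal $w$ and a smooth bounded function $f$ with bounded derivative, integration by parts gives

$$\mathbb E[wf(w)-f'(w)]=0,\qquad\mathbb E[(wf(w)-f'(w))^2]=\mathbb E[f(w)^2+f'(w)^2].$$

We apply this to each entry of $N_k$, conditioning on the other coordinate of $W_k$. This yields $\mathbb E[N_k|\mathcal F_k]=0$ and

$$\mathbb E[\|N_k\|_F^2|\mathcal F_k]=\mathbb E[2|g_k|^2+\|\Lambda_k\|_F^2\,|\mathcal F_k]\le25\,\mathbb E[\kappa_k|\mathcal F_k].$$

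(b) The first claim is immediate. The second claim and (c) are trivial if $X_k=0$, so let $a=|X_k|>0$. Let $p$ and $s$ be the coordinates of $X_{k+1}$ parallel and perpendicular to $X_k$. Then

$$Q_k=(1+a^2)(1+s^2)+p^2,\qquad\omega_k=\frac{a^2s^2}{Q_k},\qquad\kappa_k=\frac{a^2(1+s^2)}{Q_k}.$$

Condition on $\mathcal F_k$ and $p$. Then $s$ is normal with variance one, so $|s|\ge1$ with probability at least $1/4$. Put $Q^0=1+a^2+p^2$. We have $Q^0\le Q_k\le Q^0(1+s^2)$, and hence

$$\mathbb E[s^2/Q_k]\ge\frac1{8Q^0}\ge\frac18\,\mathbb E[1/Q_k].$$

Multiplying by $a^2$ gives $\mathbb E[\kappa_k-\omega_k]\le8\,\mathbb E[\omega_k]$, which proves (b).

(c) We have $|\xi_k|\le a$ and $|\xi_{k+1}-p\xi_k/a|\le|s|$. By the Cauchy–Schwarz inequality,

$$p^2\xi_k^2\le a^2(|\xi_{k+1}|+|s|)^2\le a^2(1+s^2)(1+\xi_{k+1}^2).$$

Therefore

$$\xi_k^2Q_k=\xi_k^2(1+s^2)+a^2\xi_k^2(1+s^2)+p^2\xi_k^2\le a^2(1+s^2)(2+\xi_k^2+\xi_{k+1}^2).$$

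Dividing by $Q_k$ proves (c). ∎

## Appendix B. Proof of Theorem 1

We use the martingale strong law (Duflo, 1997, Section 1.3). A square-integrable martingale $S_n$ converges almost surely on $\{\langle S\rangle_\infty<\infty\}$, and satisfies $S_n=o(\langle S\rangle_n^{1/2}\log\langle S\rangle_n)$ almost surely on the complement.

One consequence concerns $\mathcal F_{k+1}$-measurable variables $Y_k\in[0,1]$. Almost surely, the series $\sum Y_k$ and $\sum\mathbb E[Y_k|\mathcal F_k]$ diverge together, and then the ratio of their partial sums tends to one.

By Proposition 1(b), it follows that $\sum\omega_k$ and $\sum\kappa_k$ diverge together. When they diverge, both $\sum_{k<L}\kappa_k$ and $\sum_{k<L}\mathbb E[\kappa_k|\mathcal F_k]$ are $O(\Omega_L)$.

*The case $\Omega_L\to\infty$.* By Proposition 1(a), the entries of $\sum_{k<L}N_k$ and $\sum_{k<L}\tilde N_k$ are martingales with predictable variation $O(\Omega_L)$. Hence

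$$\hat A_L-A=\frac1{\Omega_L}\sum_{k<L}(N_k+\tilde N_k)=O(\Omega_L^{-1/2}\log\Omega_L).$$

Moreover, $\omega_k$ is at most the squared smallest singular value of the matrix $[X_k\ X_{k+1}]$. Thus $\omega_k\le(v^\top X_k)^2+(v^\top X_{k+1})^2$ for every unit vector $v$. Summing gives $\Omega_L\le2\lambda_{\min}(G_L)$, so $\lambda_{\min}(G_L)\to\infty$.

*The case of bounded $\Omega_L$.* Now $\sum\kappa_k<\infty$. Choose $k_0$ such that $\kappa_k\le1/8$ for all $k\ge k_0$. For $L\ge k_0$, take a unit vector $v$ orthogonal to $X_{L+1}$. Proposition 1(c) gives

$$\xi_k^2\le2\kappa_k(2+\xi_{k+1}^2),\qquad k_0\le k\le L .$$

Starting from $\xi_{L+1}=0$, backward induction gives $\xi_k^2\le6\kappa_k<1$. Therefore

$$\lambda_{\min}(G_L)\le\sum_{k<k_0}|X_k|^2+6\sum_{k\ge1}\kappa_k<\infty,$$

uniformly in $L$. This proves (a) and (b).

For (c), the identity $1-\kappa_k=(1+|X_{k+1}|^2)/Q_k$ implies

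$$|X_k|^2\le2\kappa_k(1+|X_{k+1}|^2),\qquad k\ge k_0 .$$

If $|X_k|\ge1$ for such a $k$, it follows that $|X_{k+1}|\ge1$ and $|X_k|^2/|X_{k+1}|^2\le4\kappa_k$. Since $\mathbb P(|X_{k+1}|\ge1\,|\mathcal F_k)\ge1/4$, we have $|X_k|\ge1$ infinitely often, almost surely. The bound on the ratio thus holds for all large $k$. As $X_k\ne0$ almost surely for all $k\ge1$, the series in (c) converges. ∎

## Appendix C. Proof of Proposition 2

Under (3), we have $X_{k+1}=\rho_kX_k+S_k$, where $S_k=W_k+\Gamma_k\sim\mathcal N(0,2I)$. The attacker's record is equivalent to the states together with the variables

$$\tfrac12(X_{k+1}+\rho_kX_k)-U_k=AX_k+\tfrac12(W_k-\Gamma_k).$$

The matrix $A$, the state sequence, and the noises $\frac12(W_k-\Gamma_k)\sim\mathcal N(0,I/2)$ are mutually independent. For finite $L$, each row of $A$ therefore has a Gaussian posterior with covariance $(\gamma^{-2}I+2G_L)^{-1}$.

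Let $v$ be a unit eigenvector of $G_L$ for its smallest eigenvalue. The first coordinate of $Av$ has posterior variance $(\gamma^{-2}+2\lambda_{\min}(G_L))^{-1}$. Bounding its density gives

$$\mathbb P(\|\hat A-A\|\le\eta\mid\text{record})\le\eta\,(\gamma^{-2}+2\lambda_{\min}(G_L))^{1/2}.$$

Jensen's inequality proves the first claim for finite $L$. An estimator with $L=\infty$ is a limit in probability of estimators with finite $L$. We apply the finite bound with $\eta'>\eta$, pass to the limit, and let $\eta'\downarrow\eta$.

Now suppose that all $\rho_k\ge2$. For $1\le k\le L$,

$$X_k=\frac{X_{L+1}}{\rho_k\cdots\rho_L}-\sum_{j=k}^L\frac{S_j}{\rho_k\cdots\rho_j}.$$

The last sum has mean square at most $\frac{16}3\rho_k^{-2}$. Testing $G_L$ on a unit vector orthogonal to $X_{L+1}$ gives the bound on $\mathbb E\lambda_{\min}(G_L)$.

Finally, the recursion $\mathbb E|X_{k+1}|^2=\rho_k^2\,\mathbb E|X_k|^2+4$ gives $\mathbb E|X_k|^2\le\frac{16}3\prod_{j=1}^{k-1}\rho_j^2$. Together with $\mathbb E|U_k|^2\le(\rho_k+\|A\|)^2\,\mathbb E|X_k|^2+2$, this gives the bound on $J_k$. ∎

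## Appendix D. Proof of Theorem 2

(a) By Markov's inequality and the Borel–Cantelli lemma, there is an almost surely finite $B\ge1$ such that $|X_n|^2\le B\,2^nE_n$ for all $n$.

Suppose that $\lambda_{\min}(G_L)$ is bounded with positive probability, and work on that event. Put $r_0=|X_1|^2$ and $r_k=|X_{k+1}|^2/|X_k|^2$ for $k\ge1$. By Theorem 1(c), $\sum1/r_k<\infty$.

Let $m_n$ be the geometric mean of the $n$ smallest terms of the sequence $(r_k)$. Then $m_n$ is nondecreasing, and

$$m_n^n\le r_0\cdots r_{n-1}=|X_n|^2\le B\,2^nE_n .$$

Consequently $b_n\ge m_n/(2B)$. Carleman's inequality states that $\sum_n(a_1\cdots a_n)^{1/n}\le e\sum_na_n$ for positive $a_n$. Applied to the decreasing rearrangement of $(1/r_k)$, it gives

$$\sum_n\frac1{b_n}\le2B\sum_n\frac1{m_n}\le2eB\sum_k\frac1{r_k}<\infty .$$

This contradicts the hypothesis. Thus $\lambda_{\min}(G_L)\to\infty$ almost surely, and Theorem 1(b) applies.

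(b) Use (3) with $\rho_0=2$ and $\rho_k^2=\max\{b_k,T\}$ for $k\ge1$, where $T\ge4$. The sequence $b_k\ge1$ is nondecreasing and tends to infinity. Hence, for a constant $C_T$,

$$\prod_{j=1}^k\rho_j^2\le C_T\,b_k^k\le C_TE_k .$$

By Proposition 2, $J_k=O(E_k)$ for each $A$, and every estimator satisfies

$$\mathbb P(\|\hat A-A\|\le\eta)\le\eta\Big(\gamma^{-2}+12\sum_{k\ge1}\min\{1/b_k,1/T\}\Big)^{1/2}.$$

The right side is at most $\delta$ when $\gamma$ and $T$ are large. ∎

## Appendix E. Proof of Theorem 3

*Lower bound.* Apply Proposition 2 with $\gamma=1/10$. Then $\mathbb P(\|A\|>1)\le\mathbb E\|A\|_F^2=0.04$.

If $q\ge16$, take $\rho_k^2=q/4$. For $\|A\|\le1$, the average cost is at most $72P/4^L\le P$. Also, $\mathbb E\lambda_{\min}(G_L)\le24L/q$.

If $q<16$, take $\rho_k=0$. For $\|A\|\le1$ we have $J_k\le10$, so the average cost is at most $20\le P$. Also, $\mathbb E\lambda_{\min}(G_L)\le2L\le32L/q$.

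In both cases, for $\eta=c\min\{1,\sqrt{q/L}\}$ with $c$ small, every estimator has error greater than $\eta$ with probability at least $1/2$. Its failure probability therefore exceeds $1/4$ for some $A$ with $\|A\|\le1$.

*Upper bound.* Let $\ell=C_1(q+\log L)$, where $C_1$ is a large absolute constant, and let $m=L/\ell$. We must achieve an error of order $m^{-1/2}$. The estimator $0$ has error at most one, so we may assume that $m$ exceeds any given absolute constant. In particular, $1\le\ell\le L$.

*Step 1: with probability at least $0.98$, either $\lambda_{\min}(G_L)>L^2$ or $\sum_{k<L}\kappa_k\ge m$.*

Put $t=\ell^{-1/2}$ and

$$f(\xi)=\sqrt\ell\,\frac{1+\xi^2}{1+\ell\xi^2}\le1+\frac t{t^2+\xi^2}.$$

For a fixed unit vector $v$, the conditional density of $v^\top X_k$ given $\mathcal F_{k-1}$ is at most $(2\pi)^{-1/2}$. Thus

$$\mathbb E[f(v^\top X_k)|\mathcal F_{k-1}]\le1+\sqrt{\pi/2}<e .$$

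Let $\mathcal V$ be a $(100LP)^{-1/2}$-net of the unit circle with at most $64\sqrt{LP}$ points. By Markov's inequality and a union bound, with probability at least $0.98$ we have both $\sum_{k\le L}|X_k|^2\le100LP$ and

$$\sum_{k=1}^L\log f(v^\top X_k)\le L+\log(6400\sqrt{LP})\le\frac L2\log q+11L\qquad\text{for all }v\in\mathcal V.\tag{4}$$

Suppose that, on this event, both alternatives fail. Then some $v\in\mathcal V$ satisfies $\sum_{k\le L}\xi_k^2\le(L+1)^2$, where $\xi_k=v^\top X_k$. In particular, $1+\ell\xi_k^2\le L^4$ for $k\le L$. Shifting the numerators by one index gives

$$\prod_{k=1}^Lf(\xi_k)\ge\ell^{L/2}L^{-4}\prod_{k=1}^{L-1}\frac{1+\xi_{k+1}^2}{1+\ell\xi_k^2}.$$

If $\kappa_k\le1/2$, Proposition 1(c) gives $\xi_k^2\le4\kappa_k(1+\xi_{k+1}^2)$. The $k$-th factor on the right is then at least $(1+4\ell\kappa_k)^{-1}\ge e^{-4\ell\kappa_k}$. There are at most $2m$ other factors, and each is at least $L^{-4}$. Using $\ell m=L$ and $\ell\ge\log L$, we obtain

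$$\sum_{k=1}^L\log f(\xi_k)\ge\frac L2\log\ell-4\ell m-4(2m+1)\log L\ge\frac L2\log\ell-16L .$$

This contradicts (4) once $\log C_1>54$.

*Step 2: the estimator.*

If $\lambda_{\min}(G_L)>L^2$, output the LS estimate. Its error is at most $(\sum_{k=1}^L|W_k|^2)^{1/2}/L$. Outside an event of probability $0.01$, this is at most $\sqrt{200/L}$, which is $O(m^{-1/2})$.

Otherwise, let $\nu$ be the first $n\le L-1$ with $\sum_{k\le n}\kappa_k\ge m$, and set $\nu=L-1$ if there is none. Output $\hat A_{\nu+1}$.

We have $\{k\le\nu\}\in\mathcal F_k$ and $\sum_{k\le\nu}\kappa_k\le m+1$. Put $Y_k=\kappa_k-9\omega_k$. By Proposition 1(b), $\mathbb E[Y_k|\mathcal F_k]\le0$ and $Y_k^2\le64\kappa_k$. Together with Proposition 1(a), this shows that each of the stopped martingales

$$\sum_{k\le\nu}N_k,\qquad\sum_{k\le\nu}\tilde N_k,\qquad\sum_{k\le\nu}\big(Y_k-\mathbb E[Y_k|\mathcal F_k]\big)$$

has mean square at most $64(m+1)$. By Chebyshev's inequality, all three are $O(\sqrt m)$ outside an event of probability $0.03$.

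On the event of Step 1, we then have

$$9\,\Omega_{\nu+1}=\sum_{k\le\nu}(\kappa_k-Y_k)\ge m-O(\sqrt m)\ge m/2 .$$

Therefore $\|\hat A_{\nu+1}-A\|=O(m^{-1/2})$. The total failure probability is at most $0.06$. ∎

## Appendix F. Proof of Theorem 4

We construct two controllers, used on two separated sets of plants, whose records have almost the same law. Put $\lambda=1/r$ and $\beta=(r-1)/8$. Let $e_1,\dots,e_M$ be the standard basis, and let $\bar\Pi$ be the orthogonal projector onto the span of $e_3,\dots,e_M$.

*Step 1: a filter.* Define

$$\Phi(z)=\frac1{16}\cdot\frac{1-z^2}{1-\lambda z^2},\qquad F(z)=-\frac{\lambda z}{1-\lambda z^2},\qquad H(z)=\Phi(z)-\beta F(z)=\sum_{j\ge0}h_jz^j .$$

The function $\Phi$ is even, $F$ is odd, and $h_0=1/16$. The coefficients $h_j$ decay geometrically. On the unit circle we have $|\Phi|\le1/8$ and $\beta|F|\le1/8$, and the ratio $\Phi/F=(z-z^{-1})/(16\lambda)$ is purely imaginary. Thus

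$$16|H|^2=16\big(|\Phi|^2+\beta^2|F|^2\big)\le\tfrac12,$$

and this function is invariant under $z\mapsto-z$.

For a sequence $D=(D_k)_{k\ge1}$, write $(HD)_k=\sum_{j\ge0}h_jD_{k+j}$, and similarly for $\Phi$ and $F$.

Let $\zeta=(\zeta_k)_{k\ge1}$ be a centered stationary Gaussian sequence in $\mathbb R^M$ with independent coordinates, each of spectral density $1-16|H|^2$. Densities are normalized so that unit white noise has density one. The covariance operator $\Sigma$ of $\zeta$ satisfies $I/2\preceq\Sigma\preceq I$. The covariances of $\zeta$ at odd lags vanish.

*Step 2: the state process.* Let $K>0$ be a large constant, let $W_0\sim\mathcal N(0,I)$, and let $D_1,D_2,\dots$ be i.i.d. $\mathcal N(0,16I)$, independent of $W_0$. Under both controllers, the states will be

$$X_1=Ke_1+W_0,\qquad X_2=Ke_2+D_1,\qquad X_{k+1}=rX_{k-1}+D_k\quad(k\ge2).\tag{5}$$

Put $\xi=FD$, that is, $\xi_k=-\sum_{j\ge1}\lambda^jD_{k+2j-1}$. Then $\xi_{k+1}=r\xi_{k-1}+D_k$ for $k\ge2$. Hence

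$$X_{i+2j}=r^jC_i+\xi_{i+2j},\qquad C_i=X_i-\xi_i,\qquad i\in\{1,2\},\ j\ge0.\tag{6}$$

Let $\Pi$ be the projector onto $\{C_1,C_2\}^\perp$. By (6), $\Pi X_k=\Pi\xi_k$ for all $k\ge1$.

The projector $\Pi$ depends on the whole future, so we also need causal approximations. Let $\Pi_1=\bar\Pi$, and for $k\ge2$ let $\Pi_k$ be the projector onto $\{X_{k-1},X_k\}^\perp$. Define the symmetric orthogonal matrices

$$O_k=(I-2\Pi)^k,\qquad\hat O_k=(I-2\Pi_k)^k .$$

Let $O$ and $\hat O$ be the corresponding block-diagonal operators on sequences.

*Step 3: the two controllers.* Let $W_0$, $D^0$ and $\zeta$ be independent, with $D^0$ distributed as $D$. Put

$$W^0=HD^0+\zeta,\qquad V^0=D^0-W^0 .$$

The sequence $W^0$ has spectral density one, so it is i.i.d. $\mathcal N(0,I)$. Moreover, $\operatorname{Cov}(W_k^0,D_j^0)$ equals $0$ for $j<k$ and $I$ for $j=k$. Hence $W_k^0$ is uncorrelated with $V_j^0$ for all $j\le k$. By joint Gaussianity, $W_k^0$ is independent of

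$$\mathcal F_k=\sigma(W_0,\ W_1^0,\dots,W_{k-1}^0,\ V_1^0,\dots,V_k^0),\qquad k\ge1 .$$

Note that $D_1^0,\dots,D_{k-1}^0$ are $\mathcal F_k$-measurable. We take $\mathcal F_0$ to be trivial.

In model 0, set $(D_k,W_k,V_k)=(D_k^0,W_k^0,V_k^0)$. In model 1, set recursively

$$(D_k,W_k,V_k)=(\hat O_kD_k^0,\ \hat O_kW_k^0,\ \hat O_kV_k^0),$$

where $\hat O_k$ is computed from the states $X_1,\dots,X_k$ given by (5).

The matrix $\hat O_k$ is a function of $W_0,D_1^0,\dots,D_{k-1}^0$. By rotation invariance, in model 1 the vector $W_k$ is still standard Gaussian and independent of $\mathcal F_k$. For the same reason, $(W_0,D)$ has the same law as in model 0. It is also independent of $\zeta$, and

$$W=\hat OH\hat OD+\hat O\zeta\qquad\text{in model 1}.\tag{7}$$

In either model, and for any $A$, use the inputs

$$U_0=Ke_1,\qquad U_k=rX_{k-1}-AX_k+V_k+Ke_2\mathbf 1_{\{k=1\}}\quad(k\ge1).$$

These are $\mathcal F_k$-measurable and produce the states (5). Both models are therefore controllers in the sense of Section 3.

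Let $\Xi$ be uniform on $\{\|\Xi\|\le\beta/4\}$, independent of everything else. The prior chooses one of the two models with equal probabilities. It sets $A=\Xi$ in model 0, and $A=\Xi-2\beta\bar\Pi$ in model 1. The two supports are disjoint and lie in $\{\|A\|\le1\}$.

*Step 4: the records are close in total variation.* The record is equivalent to $(W_0,D)$ together with $(Z_k)_{k\ge1}$. We condition on $(W_0,D)$, whose law depends neither on the model nor on $K$. This fixes the states, $\Pi$, $O$ and $\hat O$.

In model 0, we can write

$$Z_k=(\Xi-2\beta\Pi)X_k+W_k',\qquad W'=W+2\beta\Pi\xi=\Phi D-\beta(I-2\Pi)FD+\zeta .$$

Since $\Phi$ is even and $F$ is odd,

$$(OHOD)_k=\sum_{j\ge0}h_j(I-2\Pi)^jD_{k+j}=\big(\Phi D-\beta(I-2\Pi)FD\big)_k .$$

Since the covariances of $\zeta$ at odd lags vanish, $O\Sigma O=\Sigma$. Conditionally, $W'$ is thus Gaussian with mean $OHOD$ and covariance $O\Sigma O$, and is independent of $\Xi$.

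In model 1, we have $Z_k=(\Xi-2\beta\bar\Pi)X_k+W_k$. By (7), $W$ is conditionally Gaussian with mean $\hat OH\hat OD$ and covariance $\hat O\Sigma\hat O$, and is independent of $\Xi$.

The conditional total variation distance between the records is therefore at most the sum of two terms. The first is the distance between the laws of $\Xi-2\beta\Pi$ and $\Xi-2\beta\bar\Pi$. The second is the distance between the two Gaussian laws.

Fix a realization with $|D_k|=O(k)$, which holds almost surely, and let $K\to\infty$. The implicit constants below may depend on this realization, on $r$ and on $M$, but not on $k$ or $K$.

Neither $C_i-Ke_i$ nor $\xi$ depends on $K$, and $|\xi_k|=O(k)$. By (6),

$$\frac{C_i}K=e_i+O(1/K),\qquad\frac{\lambda^jX_{i+2j}}K=\frac{C_i}K+O\big((j+1)\lambda^j/K\big).$$

The projector onto the orthogonal complement of two vectors is a smooth function of those vectors near $(e_1,e_2)$. Hence, for large $K$ and all $k\ge1$,

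$$\|\Pi-\bar\Pi\|=O(1/K),\qquad\|\hat O_k-O_k\|_F\le2\|\Pi_k-\Pi\|_F=O(k\lambda^{k/2}/K).\tag{8}$$

The first estimate and the continuity of translation in $L^1$ show that the first term tends to zero.

For the second term, we bound the Hilbert–Schmidt distance between the covariances:

$$\|\hat O\Sigma\hat O-O\Sigma O\|_F\le2\|\hat O-O\|_F=O(1/K).$$

The difference between the means is

$$\hat OH(\hat O-O)D+(\hat O-O)HOD .$$

The operator $H$ is bounded on $\ell^2$, and both $|D_k|$ and $|(HOD)_k|$ are $O(k)$. By (8), this difference has $\ell^2$ norm $O(1/K)$.

Two finite-dimensional Gaussian laws with covariances between $I/2$ and $I$ satisfy

$$D_{\mathrm{KL}}\big(\mathcal N(\mu,S)\,\|\,\mathcal N(\mu',S')\big)\le|\mu-\mu'|^2+2\|S-S'\|_F^2 .$$

This follows from the usual formula and the bound $u-1-\log u\le(u-1)^2$ for $u\ge1/2$. We apply it to the first $n$ time indices, use Pinsker's inequality, and let $n\to\infty$. The second term is thus $O(1/K)$.

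By dominated convergence over $(W_0,D)$, we can fix $K$ so that the laws of the two infinite records are within $2\delta$ in total variation.

*Step 5: conclusion.* An estimate with error at most $\beta/2$ has norm at most $3\beta/4$ in model 0, and at least $5\beta/4$ in model 1. It therefore identifies the model. Every test between the two models errs with probability at least $1/2-\delta$. Hence every estimator has error greater than $\beta/2=(r-1)/16$ with at least this probability.

It remains to check the growth conditions. By (6), $\mathbb E|X_k|^2=O(r^k)$. Since $|U_k|\le|X_{k+1}|+|X_k|+|W_k|$, we obtain $J_k=O(r^k)$. Also by (6), $\log\lambda_{\max}(G_L)\le L\log r+O(1)$ almost surely.

Finally, (5) gives

$$\sum_{k=2}^{L-1}D_kD_k^\top\preceq2(1+r^2)\,G_L\preceq10\,G_L .$$

By the strong law of large numbers, $\liminf_L\lambda_{\min}(G_L)/L\ge1.6$ almost surely. Both almost sure claims of the theorem follow. ∎
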